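# Sharp Budget Limits for Large-Scale Robust Ranking and Selection with IID Gaussian Priors

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the simulation budget needed in Bayesian robust ranking and selection with $k$ alternatives and $m$ scenarios. The means have IID Gaussian priors. The outputs are Gaussian with a common known variance, bounded away from zero relative to the prior variance. Both $k$ and $m$ grow faster than every power of $\ln(km)$. We identify an explicit budget $T^*$, asymptotic to $km/\ln k$ at a fixed noise level. With budget $xT^*$ and $x<1$, the optimal probability of correct selection tends to $x$. If the final selection must have the largest worst-case posterior mean, it tends to $\sqrt{(2x-1)^+}$. The optimal value of the surrogate objective of Xiao and Wei (2023) tends to zero. For $x>1$, all three tend to one. The bounds cover all adaptive policies and are matched by an explicit procedure. Static allocations need a budget larger by a factor of order at least $\ln m\,(\ln k)^3$.

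**Keywords:** Ranking and selection, Input uncertainty, Stochastic control, Lower bound, Optional stopping.

## 1. Introduction

Simulation is often the only practical way to compare designs of a complex stochastic system, and every replication has a cost. Ranking and selection (R&S) procedures decide where to spend the replications. When the input distribution is uncertain, robust R&S evaluates each of $k$ alternatives under $m$ scenarios and seeks the best worst-case mean (Fan et al., 2020).

One stream of research treats the means as fixed. Gao et al. (2017) derived static allocation ratios, and Garivier et al. (2016) studied fixed-confidence procedures. Li et al. (2025) showed that consistency requires sampling $k+m-1$ alternative-scenario pairs infinitely often, and that this number suffices. Li et al. (2026) gave instance-dependent upper and lower bounds for a fixed budget, with a gap between them. A second stream is Bayesian. Zhang and Ding (2016) developed knowledge-gradient policies for robust R&S. For a single scenario, optimal Bayesian rates are known with a fixed number of alternatives and vanishing error (Komiyama et al., 2021; Russo & Pacchiano, 2026).

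The closest work is Xiao and Wei (2023), who extended the stochastic control formulation of Peng et al. (2018) to robust R&S. They fix the final selection to be the largest worst-case posterior mean. They then replace the probability of correct selection (PCS) by a surrogate that uses one scenario of each competitor, and derive a one-step-ahead policy, RAODA. Their analysis keeps $k$ and $m$ fixed. It does not determine how much any policy can achieve with a limited budget, or what the two simplifications cost.

We answer both questions for large problems with IID Gaussian priors and a common known output variance. The three optimal values converge to three different explicit curves. To our knowledge, neither these limits nor the sharp budget were known. The fixed selection rule has an unexpected effect. It needs every competitor to look bad, and a policy can arrange this at half the usual cost by stopping whenever a posterior mean happens to look bad. Doing so also endangers the best alternative. The optimal trade-off gives the curve $\sqrt{2x-1}$.

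Several ingredients have earlier sources. The scale $km/\ln k$ goes back to the analysis of alpha-beta pruning with noiseless leaves (Knuth & Moore, 1975). Our screening test adapts the quickest-search rule of Lai et al. (2011). Malloy et al. (2013) bounded the cost of such a search between two known distributions, sharply in the Gaussian case when the signal is very weak or very strong. Our constant is a form of the function $\nu$ of Siegmund (1985). Peng et al. (2016) observed that the largest posterior mean need not maximize PCS. The factor two gained by stopping at posterior probability one half is familiar from Bayesian persuasion (Kamenica & Gentzkow, 2011).

Section 2 formulates the problem and states the main theorem. Section 3 constructs the policy, and Section 4 proves the matching bounds. Section 5 compares the result with existing procedures, and Section 6 concludes.

## 2. Problem Formulation

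Let $\mu_{i,d}$ be the mean performance of alternative $i$ in scenario $d$. We work with the losses $Y_{i,d}=-\mu_{i,d}$ and negate the outputs accordingly. The worst-case loss of $i$ is $W_i=\max_dY_{i,d}$, and the best alternative is $i^*=\arg\min_iW_i$.

**Assumption 1.** The $Y_{i,d}$ are IID $N(0,1)$. Given the losses, all outputs are independent, and those of pair $(i,d)$ are $N(Y_{i,d},\sigma^2)$ with $\sigma$ known.

Any common Gaussian prior reduces to this one by an affine change of units.

**Assumption 2.** Limits are taken as $k,m\to\infty$ with $\min(k,m)/L^c\to\infty$ for every $c>0$, where $L=\ln(km)$. The noise level $\sigma$ may vary, subject to $\inf\sigma>0$.

This allows any polynomial relation between $k$ and $m$. It also allows the low-confidence regime $\sigma\to\infty$ at any speed.

After outputs $X_1,\dots,X_n$, a pair has posterior $N(a_n,(1+n/\sigma^2)^{-1})$, where $a_n=\sum_{j\le n}X_j/(n+\sigma^2)$. Under adaptive sampling this formula remains valid, and the pairs remain independent in the posterior. A policy may be randomized and takes at most $T$ replications. Let $a_{i,d}$ denote the final posterior means. The fixed selection rule of Xiao and Wei is

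$$\hat d_i=\arg\max_d a_{i,d},\qquad \hat\imath=\arg\min_i a_{i,\hat d_i},\tag{1}$$

with arbitrary tie-breaking. Their surrogate is the posterior probability of

$$\mathcal E=\{W_{\hat\imath}\le Y_{i,\hat d_i}\text{ for all }i\ne\hat\imath\}.\tag{2}$$

We study three optimal values, with probabilities averaged over the prior.

- $V_{\rm opt}(T)$ is the supremum of PCS over all allocation and selection rules.
- $V_{\rm fix}(T)$ is the supremum of PCS over allocation policies, with selection (1).
- $V_{\rm sur}(T)$ is the supremum of $P(\mathcal E)$. This is the value of the control problem (7)–(9) of Xiao and Wei.

Let $\phi$ and $\Phi$ be the standard Gaussian density and distribution function, and let $\bar\Phi=1-\Phi$. Define

$$\rho(\theta)=\exp\Big\{-2\sum_{n\ge1}\frac1n\bar\Phi\big(\theta\sqrt n/2\big)\Big\},\qquad\theta>0,\tag{3}$$

$$p=\frac{\ln k}{m},\quad u=\bar\Phi^{-1}(p),\quad \rho_0=\rho(u/\sigma),\quad\lambda=p\rho_0,\quad T^*=\frac k\lambda=\frac{km}{\rho_0\ln k}.\tag{4}$$

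**Theorem 1.** Suppose Assumptions 1–2 hold and $T/T^*\to x\in[0,\infty)$. If $x<1$, then

$$V_{\rm opt}(T)\to x,\qquad V_{\rm fix}(T)\to\sqrt{(2x-1)^+},\qquad V_{\rm sur}(T)\to0.\tag{5}$$

If $x\ge1$, the first two values tend to one. If $x>1$, so does the third.

**Remark.** If $\sigma^2=o(\ln m)$, then $T^*\sim km/\ln k$, so almost all pairs can be left unsampled. If $\ln m=o(\sigma^2)$, then $T^*\sim\sigma^2km/(\ln k\ln m)$.

The proof occupies Sections 3 and 4. Assumptions 1–2 hold from now on, and inequalities are asserted for sufficiently large $k$.

**Random walk facts.** We use two classical results (Siegmund, 1985, Chapters IV and VIII).

(F1) Let $\tau_-$ be the first time a random walk started at zero is negative. With $N(-\theta/2,1)$ steps, $E\tau_-=\rho(\theta)^{-1/2}$. With $N(\theta/2,1)$ steps, $P(\tau_-=\infty)=\rho(\theta)^{1/2}$.

(F2) The function $\rho$ is continuous and increasing, $\rho(\theta)\sim\theta^2/2$ as $\theta\to0$, and $\rho(\theta)\to1$ as $\theta\to\infty$.

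By (F2), $\rho(\theta)\asymp\min(1,\theta^2)$. Moreover, uniformly in $\theta$,

$$\rho(c\theta)/\rho(\theta)\le C\max(1,c^2),\qquad \rho(c\theta)/\rho(\theta)\to1\ \text{ as }c\to1.\tag{6}$$

**The two best alternatives.** Put

$$\eta=(\ln k)^{-1/4},\qquad w=\eta/u,\qquad b=pL.$$

We have $u^2\sim2\ln m$, $u^2\le2L$, $wL^4\to\infty$ and $mb^2\to0$. Whenever $u|y-u|\to0$, we also have $\bar\Phi(y)\sim p$ and $\phi(y)\sim up$. Call a level $y$ *admissible* if $|y-u|\le3w$.

Let $W_{(1)}<W_{(2)}$ be the two smallest worst-case losses. The variables $\Gamma_j=\Phi(W_{(j)})^m$ are the two smallest of $k$ independent uniforms. Thus $E\Gamma_j=j/(k+1)$, and $\Gamma_1/\Gamma_2$ is uniform. Now $\ln(k\Phi(u\pm w)^m)\sim\pm\eta\ln k$, and the derivative of $m\ln\Phi$ is $O(L^{3/2})$ on $[u-w,u+w]$. Hence, with probability tending to one,

$$u-w\le W_{(1)}<W_{(2)}\le u+w,\qquad W_{(2)}-W_{(1)}>2L^{-4}.\tag{7}$$

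**Conditioning on the competitors.** Generate an infinite output stream for every pair in advance. Let $\mathcal G_i$ be generated by the policy's random seed and the losses and streams of all alternatives other than $i$. Given $\mathcal G_i$, the policy acts as a sequential policy on alternative $i$ alone. Define

$$y_i=\min_{j\ne i}W_j,\quad \gamma_i=\Phi(y_i)^m\mathbb I\{|y_i-u|\le w\},\quad P_i=P(\cdot\mid\mathcal G_i),\quad Q_i=P_i(\cdot\mid W_i<y_i).$$

Write $E_i$ for expectation under $P_i$. Under $Q_i$ the pairs of $i$ are independent, and their losses are conditioned to lie below $y_i$. By (7), for any events $\mathcal A_1,\dots,\mathcal A_k$,

$$P(\mathcal A_{i^*})=E\sum_i\gamma_iQ_i(\mathcal A_i)+o(1),\qquad E\sum_i\gamma_i=1-o(1).\tag{8}$$

Also, $\gamma_i\le\Gamma_1$ for $i\ne i^*$, and $\gamma_{i^*}\le\Gamma_2$. Therefore, if random variables satisfy $0\le\xi_i\le c$ and $\sum_i\xi_i\le C$ for deterministic $c$ and $C$, then

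$$E\sum_i\gamma_iE_i\xi_i=E\sum_i\gamma_i\xi_i\le\frac{C+2c}{k+1}.\tag{9}$$

## 3. Efficient Dynamic Allocation Policy

By (7), ruling out an alternative amounts to finding a scenario whose loss exceeds roughly $u$. We first bound the rate at which one pair can supply such evidence. For a level $y$, let $q_n=P(Y>y\mid X_1,\dots,X_n)$.

**Lemma 1.** There is $\bar\lambda\ge\lambda$ with $\bar\lambda\sim\lambda$ such that, for every admissible $y$ and every bounded stopping time $\tau$,

$$E(q_\tau-b)^+\le\bar\lambda E\tau.\tag{10}$$

*Proof:* Fix $\epsilon\in(0,1)$ and put $K=1/\epsilon$.

Step 1: We treat two simple hypotheses. Let $S_n$ have $N(-\theta/2,1)$ steps. Put $\Lambda_n=e^{\theta S_n}$ and $\Lambda^*=\sup_{n\ge1}\Lambda_n$.

Split the event $\{\Lambda^*<1\}$ according to the time $n$ at which the supremum is attained. The walk stays below $S_n$ afterwards with probability $\rho(\theta)^{1/2}$. Reversing the first $n$ steps turns the conditions $S_n<0$ and $S_n>S_j$ for $1\le j<n$ into $\tau_-=n$. Hence

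$$E(1-\Lambda^*)^+=\rho(\theta)^{1/2}(1-E\Lambda_{\tau_-})=\rho(\theta),$$

because $E\Lambda_{\tau_-}$ is the probability that $\tau_-<\infty$ under drift $+\theta/2$.

Let $\Lambda'$ be a copy of $\max(1,\Lambda^*)$ independent of the walk, and put $g(\ell)=E(\ell-\Lambda')^+$. The product $\Lambda_1\Lambda'$ has the law of $\Lambda^*$. Gaussian symmetry gives $E[\Lambda_1f(1/\Lambda_1)]=Ef(\Lambda_1)$ for $f\ge0$. Thus

$$Eg(\ell\Lambda_1)=E(\ell-\Lambda_1\Lambda')^+=E(\ell-\Lambda^*)^+\le g(\ell)+\rho(\theta).$$

We have $g(1)=0$. The martingale maximal inequality gives $P(\Lambda'>K)\le\epsilon$, so $g(\ell)\ge(1-\epsilon)(\ell-K)^+$. Optional stopping yields

$$E(\Lambda_\tau-K)^+\le\frac{\rho(\theta)}{1-\epsilon}E\tau.\tag{11}$$

Step 2: We pass to the Gaussian prior. Put $p_y=\bar\Phi(y)\sim p$. Since $q_n$ is a martingale and $q_0=p_y<b$, the left side of (10) is at most $p_yP(\tau\ge1)$. If $\rho_0\ge1-\epsilon$, this is at most $(1+o(1))\lambda E\tau/(1-\epsilon)$.

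Otherwise $u/\sigma$ is bounded, so $\rho_0\sigma^2\ge c_\epsilon u^2\to\infty$. Put $\ell_0=\lfloor\epsilon\sigma^2\rfloor$, $\tau'=\tau\wedge\ell_0$ and $b'=2Kp_y\le b$. On $\{\tau>\ell_0\}$, the conditional mean of $(q_\tau-b)^+$ at time $\ell_0$ is at most $q_{\ell_0}$. Hence

$$E(q_\tau-b)^+\le E(q_{\tau'}-b')^++b'P(\tau>\ell_0).\tag{12}$$

The last term is at most $b'E\tau/(\epsilon\sigma^2)=o(\lambda)E\tau$.

Let $P^0$ be the law of the outputs when $Y=0$, and let $\Lambda_n^v$ be the likelihood ratio of $Y=v$ against $Y=0$. For $n\le\ell_0$, the marginal density of the outputs relative to $P^0$ satisfies

$$D_n=\int\Lambda_n^v\phi(v)\,dv\ge(1+n/\sigma^2)^{-1/2}\ge(1+\epsilon)^{-1/2}\ge\tfrac12 .$$

In particular, $E^0\tau'\le\sqrt{1+\epsilon}\,E\tau$. Since $q_nD_n=\int_y^\infty\Lambda_n^v\phi(v)\,dv$, convexity and (11) give

$$E(q_{\tau'}-b')^+\le\int_y^\infty E^0(\Lambda^v_{\tau'}-K)^+\phi(v)\,dv\le\frac{\sqrt{1+\epsilon}}{1-\epsilon}\,E\tau\int_y^\infty\rho(v/\sigma)\phi(v)\,dv.$$

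Given $Y>y$, the ratio $Y/u$ tends to one in mean square. By (6), the last integral is therefore $(1+o(1))\lambda$. All estimates are uniform in $y$ and $\tau$, and $\epsilon$ is arbitrary. ∎

We now construct a policy that approaches this rate. Fix $\epsilon\in(0,1)$ and $s\ge0$, and put

$$y=u+2w,\quad J=\lceil\epsilon/\sqrt{\rho_0}\rceil,\quad n_1=\lceil\sigma^2L^{10}\rceil,\quad\beta=pJ\sqrt{\rho_0},\quad m_s=\lfloor s/\beta\rfloor.$$

Then $\epsilon p\le\beta\le2p$, $m_s\le m$ and $\rho_0n_1=O(L^{11})$.

An *inspection* samples one pair until the walk $\sum_{j\le n}(X_j-u/2)$, started at zero, has set $J$ new record lows, or until $n=n_1$. There are two kinds.

- A *careful* inspection rejects the alternative if it reaches $n_1$ and $a_{n_1}\ge y$.
- A *hasty* inspection also stops, and rejects the alternative, as soon as $a_n\ge y$.

> **Inspection Procedure**
>
> **Input:** $k,m,\sigma,T,\epsilon,s$.
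>
> **For** $i=1,\dots,k$, while budget remains:
>
> 1. Inspect $(i,1),\dots,(i,m)$ in order, stopping if $i$ is rejected. The first $m_s$ inspections are hasty, and the rest are careful.
> 2. If $i$ is not rejected, call it a finalist and bring each of its pairs to $n_1$ replications.
>
> **Output:** Give any remaining budget to one pair of a finalist, or to any pair if there is no finalist. Select by (1).

**Lemma 2.** Inspections have the following properties.

(i) Their mean length is at most $(1+o(1))\beta/\lambda$.

(ii) A careful inspection rejects with probability at least $(1-\epsilon)\beta$, and a hasty one with probability at least $2(1-\epsilon)\beta$.

(iii) The probability that a hasty inspection rejects and $Y\le y$ is at most $(1+o(1))\beta$.

*Proof:* (i) Given $Y=v\le u/4$, the mean length is at most $J\rho((u-2v)/\sigma)^{-1/2}$ by (F1). By (6) and dominated convergence, these values of $v$ contribute at most $(1+o(1))J/\sqrt{\rho_0}$. The others contribute at most $n_1\bar\Phi(u/4)=o(1/\rho_0)$, by Assumption 2. Finally, $J/\sqrt{\rho_0}=\beta/\lambda\ge\epsilon/\rho_0$.

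(ii) Let $\mathcal S$ be the event that the infinite walk sets fewer than $J$ record lows. Put $z=\rho((u-2)/\sigma)^{1/2}$, so that $z\sim\sqrt{\rho_0}$ and $(J-1)z\le\epsilon$. For $v\ge u-1$, (F1) gives

$$P(\mathcal S\mid Y=v)\ge1-(1-z)^J\ge(1-\epsilon/2)Jz.$$

Let $\mathcal C$ be $\{a_{n_1}\ge y\}$ in the careful case and $\{\max_{n\le n_1}a_n\ge y\}$ in the hasty case. The event $\mathcal S\cap\mathcal C$ implies rejection. Both $\mathcal S$ and $\mathcal C$ are increasing in the outputs. Increasing events of independent variables are nonnegatively correlated (Harris, 1960). Applying this given $Y$, we obtain

$$P(\text{reject})\ge(1-\epsilon/2)Jz\,P(\mathcal C,\ Y\ge u-1).$$

It remains to bound the last probability below by $(1-o(1))p$ and $(2-o(1))p$, respectively.

The Gaussian martingale $(a_n)$ and its limit $Y$ have the joint law of $(\mathcal B(r_n))$ and $\mathcal B(1)$. Here $\mathcal B$ is a standard Brownian motion and $r_n=n/(n+\sigma^2)$. Since $1-r_{n_1}\le L^{-10}$, we have $P(a_{n_1}\ge y)\sim p$. The increment $Y-a_{n_1}$ is independent of $a_{n_1}$ and tends to zero in probability. This settles the careful case.

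For the hasty case, let $\zeta$ be the time at which $\mathcal B$ first hits $y'=y+u^{-5/4}$. The reflection principle gives $P(\zeta\le r)=2\bar\Phi(y'/\sqrt r)$. Hence

$$P(1-u^{-3/2}<\zeta\le r_{n_1})\sim2p.$$

On this event, the first grid point $r_n\ge\zeta$ satisfies

$$r_n-\zeta\le r_n-r_{n-1}\le(1-r_n)^2(1+\sigma^2)/\sigma^4=O(u^{-3}).$$

By the strong Markov property, both $\mathcal B(r_n)\ge y$ and $\mathcal B(1)\ge u-1$ then hold with conditional probability $1-o(1)$.

(iii) Let $\tau$ be the length of the inspection. At a rejection $q_\tau\ge1/2$, so $1-q_\tau\le(q_\tau-b)^+/(1-2b)$. Take expectations on the rejection event, and use Lemma 1 and (i). ∎

**Theorem 2.** Suppose $T/T^*\to x$ with

$$x>c(\epsilon,s):=\frac{1+e^{-2(1-\epsilon)s}}{2(1-\epsilon)}.$$

Then the Inspection Procedure has $\liminf\mathrm{PCS}\ge e^{-s}$. If $s=0$, then also $P(\mathcal E)\to1$.

*Proof:* Step 1: The budget suffices. Run the loop without a budget limit. By Lemma 2(ii), the mean number of inspections of one alternative is at most

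$$\frac{1+(1-2(1-\epsilon)\beta)^{m_s}}{2(1-\epsilon)\beta}=\frac{c(\epsilon,s)+o(1)}{\beta}.$$

Whether a pair is inspected is independent of its own outputs. By Lemma 2(i), the inspections of one alternative therefore cost at most $(c(\epsilon,s)+o(1))/\lambda$ on average.

No alternative costs more than $mn_1=O(L^{12}/\lambda)$. Each is a finalist with probability at most $e^{-(1-\epsilon)\beta m}\le k^{-\epsilon(1-\epsilon)}$. So the finalist stage adds $o(1/\lambda)$ to the mean cost. The costs of different alternatives are independent, and their sum has variance $O(kL^{24}/\lambda^2)=o((T^*)^2)$. By Chebyshev's inequality, the loop finishes within $T$ with probability tending to one.

Step 2: The selection is correct. The Brownian representation gives $P(\sup_{n\ge n_1}|a_n-Y|>L^{-4})\le4\bar\Phi(L)$ for each pair. Since $km\bar\Phi(L)\to0$, we may assume that no pair has such an error and that (7) holds. Then no careful inspection rejects $i^*$.

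When $\gamma_i>0$, we have $y_i<y$. By Lemma 2(iii), under $Q_i$ each hasty inspection of $i$ rejects with probability at most $(1+o(1))\beta$, independently of the others. By (8), $i^*$ is thus a finalist with probability at least $e^{-s}-o(1)$.

In that case its largest posterior mean is at most $W_{(1)}+L^{-4}$. Every rejected alternative has a posterior mean of at least $y$. Every other finalist has one of at least $W_{(2)}-L^{-4}$. Hence (1) selects $i^*$.

Finally, let $s=0$. For a rejected alternative, $\hat d_i$ is the rejecting scenario, whose loss is at least $y-L^{-4}>W_{(1)}$. For a finalist $i\ne i^*$, we have $Y_{i,\hat d_i}\ge W_i-2L^{-4}>W_{(1)}$. So $\mathcal E$ holds. ∎

This proves the attainability half of Theorem 1, as follows. For $x>1$, take $s=0$ and $\epsilon$ small. For $V_{\rm fix}$ with $1/2<x\le1$, take any $s$ with $e^{-2s}<2x-1$, and then take $\epsilon$ small.

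For $V_{\rm opt}$ with $0<x\le1$, take $s=0$ and $0<\alpha<(1-\epsilon)x$. Run the loop, with the same parameters, on the first $\lfloor\alpha k\rfloor$ alternatives only, and apply (1) to the finalists. The same proof shows that, outside an event of probability $o(1)$, this selects $i^*$ whenever $i^*\le\alpha k$. The PCS therefore tends to $\alpha$.

## 4. Lower Bounds and Asymptotic Optimality

We now show that no policy does better. For one pair and an admissible level, define the optimal stopping value

$$U_n=\operatorname*{ess\,sup}_{n\le\tau\le T}E\big[(q_\tau-b)^+-\bar\lambda(\tau-n)\mid X_1,\dots,X_n\big].$$

Lemma 1, the martingale property of $q_n$ and backward induction give

$$U_0=0,\qquad(q_n-b)^+\le U_n\le q_n,\qquad E[U_{n+1}\mid X_1,\dots,X_n]\le U_n+\bar\lambda.\tag{13}$$

**Lemma 3.** Suppose each of $r$ pairs carries a process $G_n\in[0,c]$ determined by its own outputs. Suppose the processes share a constant initial value $G_0$ and have conditional drift at most $\bar\lambda$. Let a policy take at most $N$ replications from these pairs, and let $M_j$ be the sum of the centered increments of the processes over its first $j$ steps. Then $M$ is a martingale with increments bounded by $c$, and

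$$\sum_{\rm pairs}(G-G_0)\le\bar\lambda j+M_j\ \text{ after step }j,\qquad EM_N^2\le2c(rG_0+\bar\lambda N).$$

*Proof:* Only the last bound needs an argument. Let $\Delta_j$ be the increment at step $j$, and let $\bar\Delta_j\le\bar\lambda$ be its conditional mean. Let $\Sigma\ge0$ be the expected final value of $\sum G$. At step $j$, the sum $\sum G^2$ changes by $2G\Delta_j+\Delta_j^2$, where $G$ is the previous value for the sampled pair. Since $-G\bar\Delta_j\le c(\bar\lambda-\bar\Delta_j)$,

$$EM_N^2\le E\sum_j\Delta_j^2\le c\Sigma+2c(\bar\lambda N+rG_0-\Sigma)\le2c(rG_0+\bar\lambda N).\qquad∎$$

Fix $R>0$ and put $\bar n=\lceil R/\lambda\rceil$. The next lemma limits how quickly the best alternative can stand out.

**Lemma 4.** Suppose $\gamma_i>0$. Let $n\le\bar n$, and let the event $\mathcal A$ be determined by $\mathcal G_i$ and the first $n$ replications of $i$ (all of them, if there are fewer). Then, uniformly in these choices and in the policy,

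$$Q_i(\mathcal A)\le e^{\lambda n}P_i(\mathcal A)+o(1).\tag{14}$$

*Proof:* Use the level $y=y_i$. Apply Lemma 3 under $P_i$ to the $m$ pairs of $i$, with $G=U-q+b\in[0,b]$. Then

$$E_iM_{\bar n}^2\le2b(mb+\bar\lambda\bar n)=:z^4\to0.$$

After $n$ replications of $i$, the likelihood ratio of $Q_i$ against $P_i$ is $Z_n=\prod_d(1-q_{i,d})/(1-p_y)$, where $q_{i,d}$ is the current value of $q$ for pair $(i,d)$. Since $p_y-q\le G-G_0$,

$$\ln Z_n\le\frac{\sum_d(p_y-q_{i,d})}{1-p_y}\le\frac{\bar\lambda n+M_n}{1-p_y}.$$

Let $\zeta$ be the first $n$ with $M_n>z$. Kolmogorov's inequality gives $P_i(\zeta\le\bar n)\le z^2$. Also $M_{n\wedge\zeta}\le z+b$, so $Z_{n\wedge\zeta}\le e^{\lambda n+o(1)}\le e^{R+1}$ for $n\le\bar n$. Hence $Q_i(\zeta\le\bar n)\le e^{R+1}z^2$, and $Q_i(\mathcal A,\zeta>n)\le e^{\lambda n+o(1)}P_i(\mathcal A)$. Adding these proves (14). ∎

We also need to know that a policy cannot both identify the best alternative and make it look much better than it is.

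**Lemma 5.** For any allocation policy and any selection rule $\hat\imath$,

$$P\big(\hat\imath=i^*,\ \max_da_{i^*,d}<u-3w\big)\to0.$$

*Proof:* Let $\psi$ be the final posterior density of a pair $(i,d)$ with loss $Y$. For $\delta>0$, call the pair *$\delta$-doubtful* if

$$y_i-\delta<Y<y_i\quad\text{and}\quad\psi(Y)\le e\,\psi(Y+\delta).$$

Let $C_i(\delta)$ count the $\delta$-doubtful pairs of $i$. Condition on $\mathcal G_i$ and all observations, and use the level $y_i$. Pair $(i,d)$ is doubtful with probability at most $e\,q_{i,d}$. So the conditional mean of $C_i(\delta)\mathbb I\{i^*=i\}$ is at most $e\sum_dq_{i,d}\prod_{l\ne d}(1-q_{i,l})\le e$. Multiplying by $\mathbb I\{\hat\imath=i\}$, taking expectations and summing gives

$$E\big[C_{i^*}(\delta)\,\mathbb I\{\hat\imath=i^*\}\big]\le e.\tag{15}$$

For a pair with $n$ replications, put $t=n/\sigma^2$ and $B_t=\sigma^{-2}\sum_{j\le n}(X_j-Y)$. The process $B$ is a standard Brownian motion observed on a grid, independent of $Y$. Direct calculation gives

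$$D:=(1+t)(Y-a_n)=Y-B_t,\qquad\ln\frac{\psi(Y)}{\psi(Y+\delta)}=\delta D+\frac{\delta^2(1+t)}2.\tag{16}$$

Suppose $\gamma_i>0$. Call a pair of $i$ *regular* if $y_i-w<Y<y_i$ and $-B_t\le u+wt/2$ at every grid time. The second condition has probability at least $1-e^{-uw}\sim\eta$. Under $Q_i$, the number of regular pairs is therefore binomial with mean at least

$$(1-o(1))\,m\cdot wup\cdot\eta=(1-o(1))\sqrt{\ln k}.$$

By (8), the number of regular pairs of $i^*$ tends to infinity in probability.

If a regular pair ends with $a_n<u-3w$, then $Y-a_n>w$, so $D>w(1+t)$. Hence $D\le Y+u+D/2$, which gives $D\le5u$. With $\delta=w$, the logarithm in (16) is at most $3wD/2\le7.5\eta\le1$. So on the event in the lemma, every regular pair of $i^*$ is $w$-doubtful, provided (7) holds. Markov's inequality and (15) finish the proof. ∎

**Theorem 3.** If $T/T^*\to x<1$, then

$$\limsup V_{\rm opt}(T)\le x,\qquad\limsup V_{\rm fix}(T)\le\sqrt{(2x-1)^+},\qquad V_{\rm sur}(T)\to0.$$

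*Proof:* Step 1: Arbitrary selection. Let $N_i$ be the total number of replications of $i$, and put $\pi_i=Q_i(N_i>\bar n)$. Applying Lemma 4 to $\{\hat\imath=i,\ N_i\le\bar n\}$ gives

$$Q_i(\hat\imath=i)\le\pi_i+e^{R+1}P_i(\hat\imath=i)+o(1).$$

By (8), and by (9) with $\xi_i=\mathbb I\{\hat\imath=i\}$,

$$\mathrm{PCS}\le E\sum_i\gamma_i\pi_i+o(1).\tag{17}$$

Lemma 4 also applies to $\{N_i>n\}$, giving $P_i(N_i>n)\ge e^{-\lambda n}(\pi_i-o(1))$ for $n\le\bar n$. For fixed $s\in[0,R)$, put $n(s)=\lceil s/\lambda\rceil$. Summation yields

$$\lambda\sum_{n(s)\le n<\bar n}P_i(N_i>n)\ge(e^{-s}-e^{-R})\pi_i-o(1).\tag{18}$$

For $s=0$, the left side is $\lambda E_i(N_i\wedge\bar n)$. Apply (9) with $\xi_i=\lambda(N_i\wedge\bar n)$, whose sum is at most $\lambda T=(x+o(1))k$. Together with (17), this gives $(1-e^{-R})\,\mathrm{PCS}\le x+o(1)$. Now let $R\to\infty$.

Step 2: The surrogate. From now on, $q$ and $U$ refer to the level $y=u-3w$. By Lemma 3, the final sum of $U$ over all pairs is at most $\bar\lambda T+O_P(\sqrt k)=(x+o_P(1))k$. On $\mathcal E$ and (7), we have $Y_{i,\hat d_i}>y$ for every $i\ne\hat\imath$. The posterior probability of these $k-1$ inequalities is

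$$\prod_{i\ne\hat\imath}q_{i,\hat d_i}\le\exp\Big\{-(k-1)+kb+\sum_{\rm pairs}U\Big\}.$$

This tends to zero in probability, so $P(\mathcal E)\to0$.

Step 3: A budget constraint for the fixed selection. Index alternative $i$ by its own number of replications $n$. Let $M_i(n)$ be the sum of the centered increments of $U$ over its pairs. Define

$$H_i(n)=\bar\lambda n+M_i(n)\ge\sum_dU_{i,d}\ge0,\qquad h=\tfrac12-b,\qquad\kappa_i=\inf\{n:H_i(n)\ge h\},$$

$$F_i(n)=\big(h-H_i(n\wedge\kappa_i)\big)^+,\qquad A_i(n)=\big[H_i(\kappa_i)-h+\bar\lambda(n-\kappa_i)\big]\mathbb I\{n\ge\kappa_i\}.$$

Here $F_i$ measures the effort still needed to make $i$ look bad, and $A_i$ measures the effort spent beyond that. We have $0\le F_i\le1/2$. The process $A_i$ starts at zero, is nondecreasing, has increments at most $2$, and satisfies $A_i(n)\le1+\bar\lambda n$. Moreover,

$$A_i(n)-F_i(n)=\bar\lambda n-h+M_i(n\wedge\kappa_i).\tag{19}$$

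The sum $\sum_iM_i(N_i\wedge\kappa_i)$ is the martingale of Lemma 3 with a predictable set of increments removed. Its second moment is therefore $O(k)$.

Suppose (1) selects correctly. By Lemma 5, outside an event of probability $o(1)$, the selected alternative has a posterior mean of at least $y$. By (1), so does every alternative. Each alternative then has a pair with $q\ge1/2$, and hence with $U\ge h$. So $F_i(N_i)=0$ for all $i$.

Fix $\epsilon>0$ and sum (19). Outside an event of probability $o(1)$, correct selection implies

$$0\le\sum_iA_i(N_i)\le\alpha k,\qquad\alpha=x-\tfrac12+\epsilon.\tag{20}$$

If $x<1/2$, choose $\epsilon$ so that $\alpha<0$. It follows that $V_{\rm fix}(T)\to0$.

If $x\ge1/2$, modify the policy to stop as soon as $\sum_iA_i$ exceeds $\alpha k$. By (20), this lowers the PCS by at most $o(1)$. For the modified policy, $\sum_iA_i\le\alpha k+2$ on every path.

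Step 4: The trade-off. For the modified policy, put

$$f_n=E_i[F_i(n);\,N_i>n],\qquad\omega_n=E_i[A_i(n+1)-A_i(n);\,N_i>n]\ge0.$$

From (19) and $0\le F_i\le1/2$,

$$f_{n+1}\le f_n-\lambda P_i(N_i>n)+\omega_n\le(1-2\lambda)f_n+\omega_n.$$

Use the second bound for $n<n(s)$ and the first for $n(s)\le n<\bar n$. Since $f_0\le1/2$ and $f_{\bar n}\ge0$,

$$E_iA_i(N_i\wedge\bar n)=\sum_{n<\bar n}\omega_n\ge\lambda\sum_{n(s)\le n<\bar n}P_i(N_i>n)-\tfrac12e^{-2s}.$$

Insert (18), multiply by $\gamma_i$, sum over $i$ and take expectations. Then apply (17), and (9) with $\xi_i=A_i(N_i\wedge\bar n)\le R+2$. The result is

$$(e^{-s}-e^{-R})\,\mathrm{PCS}\le\alpha+\tfrac12e^{-2s}+o(1).$$

Take the upper limit, and then let $R\to\infty$ and $\epsilon\to0$. For every $s\ge0$,

$$\limsup V_{\rm fix}(T)\le(x-\tfrac12)e^s+\tfrac12e^{-s}.$$

The infimum over $s$ is $\sqrt{2x-1}$. ∎

Theorem 3 and Section 3 together prove Theorem 1.

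## 5. Comparison with Existing Procedures

By Theorem 1, reaching a target value $v\in(0,1)$ requires the following budgets, up to a factor $1+o(1)$.

| Objective | Required budget |
|---|---|
| PCS with optimal selection | $vT^*$ |
| PCS with the fixed selection (1) | $\frac{1+v^2}{2}T^*$ |
| Surrogate (2) | $T^*$ |

RAODA begins with $n_0\ge1$ replications of every pair. This stage alone costs $n_0\rho_0(\ln k)T^*$. At a fixed noise level, that exceeds the necessary budget by a factor of at least $(1-o(1))n_0\ln k$. We do not analyze its sequential stage.

Xiao and Wei also compare with equal allocation and with allocation proportional to variance. These coincide when the common variance is known. The next theorem covers every allocation fixed before sampling.

**Theorem 4.** If $T=o\big(km\,\sigma^2\ln m\,(\ln k)^2\big)$, then every static allocation has $\mathrm{PCS}\to0$, whatever the selection rule.

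*Proof:* The average of $t=n/\sigma^2$ over all pairs is $\bar t=o(u^2(\ln k)^2)$. Choose $t_0$ with $\bar t+u^2=o(t_0)$ and $t_0=o(u^2(\ln k)^2)$. Put $\delta=t_0^{-1/2}$, so that $u\delta\to0$ and $u\delta\ln k\to\infty$.

Only a fraction $o(1)$ of the pairs have $t>t_0$. The index $i^*$ is uniform and independent of the allocation. So, with probability tending to one, at least $m/2$ of its pairs have $t\le t_0$.

Suppose $\gamma_i>0$. By (16), a pair of $i$ with $t\le t_0$ is $\delta$-doubtful if $y_i-\delta<Y<y_i$ and $B_t\ge0$, because the logarithm is then at most $1/2+o(1)$. Under $Q_i$ these events are independent, and each has probability at least $(1/2-o(1))\delta up$. Since $m\delta up=u\delta\ln k\to\infty$, (8) shows that $C_{i^*}(\delta)\to\infty$ in probability. By (15), $P(\hat\imath=i^*)\to0$. ∎

The budget scale in Theorem 4, divided by $T^*$, is of order $\min(\sigma^2,\ln m)\,\ln m\,(\ln k)^3$. Dynamic allocation therefore saves a factor of at least this order, and the bound is largest in the low-confidence regime.

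## 6. Conclusions

Under Assumptions 1–2, we have found the limiting optimal value of the stochastic control problem for robust R&S, together with a procedure that approaches it. The limits separate the cost of the problem from the cost of its formulation. The fixed selection rule makes any budget below half of $T^*$ asymptotically useless. The surrogate tends to zero at every fixed fraction of $T^*$ below one, even where the attainable PCS is close to one.

These are limit theorems, and they make no claim about small problems. Unequal variances, a bounded number of scenarios, and the surrogate at $x=1$ are not covered.
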